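# Traffic Signal Offset Optimization to Relative Accuracy in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the sinusoidal traffic model, offset optimization asks for the signal offsets that minimize the total squared queue length. For networks with $n$ intersections and bounded treewidth, Ouyang, Zhang, Lavaei and Varaiya gave a $\pi/4$-approximation in $O(n^{1.5})$ time. Their ratio refers to a shifted objective, and it does not bound the relative error in the queues. We give a deterministic linear-time algorithm for the same networks that minimizes the total squared queue length itself within a factor $1+\varepsilon$. For treewidth below $\omega$, we also round the semidefinite relaxation with a loss of only $O(\omega)$ in this objective, in time that is polynomial in $\omega$ and nearly linear in the network size. Finally, we construct planar networks on which every rounding must lose $\Omega(\sqrt\omega)$.

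## I. Introduction

A fixed-time signal plan specifies a cycle length, the green splits at each intersection, and the offsets between intersections. The offsets decide whether a platoon released by one signal meets a green light at the next. We study how to choose them when the other parameters are fixed. We use the model of Coogan et al. [2], in which flows are sinusoidal and the cost $Q$ is the sum of the squared average queue lengths.

### A. Previous Approaches

Minimizing $Q$ is equivalent to maximizing a positive semidefinite form $z^HWz$ over vectors with unit-modulus entries. Ouyang et al. [1] solve a semidefinite programming (SDP) relaxation of this problem and round it with a Gaussian projection. Using [3], they obtain the ratio $\pi/4$. Given a tree decomposition with bags of size $\omega$, their time is $O(\omega^{6.5}n^{1.5})$, up to a logarithm of the accuracy.

Both figures can be improved with known tools. Gu and Song [4] solve SDPs of bounded treewidth in nearly linear time. Briët, de Oliveira Filho and Vallentin [5] obtain the ratio $0.9349$ for circle-valued variables when the matrix is a graph Laplacian. At bounded treewidth, dynamic programming over a fixed grid of offsets even gives the ratio $1-\varepsilon$; see [6] for general results of this type.

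All of these ratios concern $z^HWz$, which is a constant minus $4\pi^2Q$. For the queues they give only an additive error, which can exceed the optimum by an arbitrarily large factor (Remark 2). The minimization problem has also been studied as *phase synchronization*, with guarantees that depend on a spectral gap [7] or on a random noise model [8]. Bounded treewidth provides neither.

### B. Main Results

Let $Q^\star$ be the optimal cost, $Q_{\rm sdp}$ the lower bound given by the SDP, and $m$ the number of links.

In Section III we compute offsets with
$$Q\le(1+\varepsilon)Q^\star$$
deterministically, in $(\omega/\varepsilon)^{O(\omega)}(n+m)$ time (Theorem 8). These offsets also have ratio $1-\varepsilon$ for $z^HWz$. Under the bounded-treewidth hypothesis of [1], the time is therefore linear, the ratio is arbitrarily close to one, and the guarantee applies to the queues themselves.

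In Section IV we avoid the exponential dependence on $\omega$. A new rounding method shows that
$$Q^\star\le O(\omega)\,Q_{\rm sdp}$$
regardless of $n$ (Theorem 11). It gives an $O(\omega)$-approximation of $Q^\star$ in $O(\omega^2n)+\tilde O(n+m)$ time (Corollary 13).

The experiments in [1] found $Q^\star/Q_{\rm sdp}$ to be within one percent of one. In Section V we show that it can be $\Omega(\sqrt\omega)$, even on planar networks (Theorem 14). The worst case of this ratio is thus polynomial in the treewidth.

### C. Future Work

We do not close the gap between $\sqrt\omega$ and $\omega$. Our results are worst-case bounds with unoptimized constants, and we have not tested the algorithms on traffic data.

### Notation

The unit circle in $\mathbb C$ is $\mathbb T$, and $\operatorname{ph}(x)=x/|x|$. We often use $|\operatorname{ph}x-\operatorname{ph}y|\le 2|x-y|/|x|$. Products and exponentials of vectors are entrywise. Implied constants are absolute, and $\tilde O$ hides powers of $\log(n+m)$. Running times count operations on real numbers, including elementary functions and random draws.

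## II. Problem Formulation

### A. Traffic Network Model

We follow [1], [2]. The network has $n$ nodes, one of which is a dummy source. Link $l$ runs from $\tau(l)$ to $\sigma(l)\ne\tau(l)$, abbreviated $\tau$ and $\sigma$. It has mean flow $f_l$, green split $\gamma_l$ and travel time $\lambda_l$. A fraction $\beta_{kl}$ of the traffic on link $k$ turns into $l$.

The departure phasor of link $l$ is $D_l=f_le^{-2\pi i\gamma_l}$. An entry link, meaning one that leaves the source, has a prescribed arrival phasor $A_l$, which is zero for arrivals at a constant rate. Every other link satisfies
$$f_l=\sum_k\beta_{kl}f_k,\qquad A_l=e^{-2\pi i\lambda_l}\sum_k\beta_{kl}D_k .$$
The offset of node $j$ is encoded as a phase $z_j\in\mathbb T$, and
$$Q(z)=\frac1{4\pi^2}\sum_l|A_l\bar z_\tau-D_l\bar z_\sigma|^2 .$$

### B. Offset Optimization Problem

Write $\bar D_lA_l=w_lg_l$ with $w_l\ge0$ and $g_l\in\mathbb T$. Define the *energy*
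$$E(z)=\sum_lw_l|z_\tau-g_lz_\sigma|^2. \tag{1}$$
Expanding the squares gives, for the matrix $W$ of [1],
$$4\pi^2Q(z)=\sum_l(|A_l|-|D_l|)^2+E(z),\qquad z^HWz=4\sum_lw_l-E(z). \tag{2}$$
Let $E^\star$ be the minimum of $E$ on $\mathbb T^n$. The SDP relaxation replaces each $z_j$ by a complex unit vector $v_j$ and minimizes
$$E(v)=\sum_lw_l\|v_\tau-g_lv_\sigma\|^2.$$
Its value $E_{\rm sdp}$ defines $Q_{\rm sdp}$ through (2). The constant in the formula for $Q$ is nonnegative, so an approximation factor for $E$ is also one for $Q$.

**Remark 1.** Every energy of the form (1) comes from a traffic network in which that constant is arbitrarily small. Replace each term by two opposite links of flow $f=\sqrt{w_l/2}$, and set all green splits to zero. Feed each link with a fraction $1-\kappa$ of the traffic on its opposite, and with its own entry link of constant rate $\kappa f$. Choose the two travel times to produce the phases $g_l$ and $\bar g_l$. The resulting energy is (1), and the constant is $\kappa^2\sum_lw_l$.

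**Remark 2.** Consider a ring of $n$ unit-weight links, with one $g_l=-1$ and all others equal to $1$. Then $E^\star\le\pi^2/n$, while a ratio $1-\varepsilon$ for $z^HWz$ allows $E$ to be about $4\varepsilon n$. If the phases are restricted to $q$-th roots of unity, the residual angles are multiples of $\pi/q$ that sum to $\pi$ modulo $2\pi$. This forces $E\ge4/q$. Hence no fixed grid gives a bounded factor, even at treewidth two.

We will need one crude approximation.

**Lemma 3.** *Let $z\in\mathbb T^n$ satisfy $z_\tau=g_lz_\sigma$ on a maximum-weight spanning forest. Then $E(z)\le mn\,E_{\rm sdp}$.*

*Proof.* Take any unit vectors $v_j$, and put $\delta_l=\|v_\tau-g_lv_\sigma\|$ and $u_j=\bar z_jv_j$. On forest links, $\|u_\tau-u_\sigma\|=\delta_l$. For any other link,
$$|z_\tau-g_lz_\sigma|\le\|u_\tau-u_\sigma\|+\delta_l\le\sum_k\delta_k,$$
where $k$ ranges over the cycle that $l$ closes. This cycle has at most $n$ links, each of weight at least $w_l$. By Cauchy–Schwarz, $w_l|z_\tau-g_lz_\sigma|^2\le nE(v)$. ∎

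### C. Tree Decomposition

**Definition 4.** A *tree decomposition* is a tree whose vertices are sets of nodes, called *bags*. The two ends of each link must lie in a common bag, and the bags containing any given node must form a nonempty subtree.

As in [1], we are given a decomposition with $O(n)$ bags of size at most $\omega$, where $\omega\ge2$. Theorem 8 does not need it as input, because a decomposition within a constant factor of the optimal width can be found in $2^{O(\omega)}n$ time [9].

## III. Approximation Scheme

Dynamic programming needs the optimal energy of a subnetwork as a function of its boundary phases. We need this function to relative accuracy, even where it is nearly zero. We show that it is approximately quadratic outside a bounded number of critical scales, and we tabulate it only at those scales.

### A. Kron Reduction

A *piece* $P$ consists of a node set $V_P$ and some links between these nodes. Let $E_P$ be its energy. For a set of *terminals* $J\subseteq V_P$ and $z\in\mathbb T^J$, define
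$$F_J(z)=\min\{\sqrt{E_P(x)}:x\in\mathbb T^{V_P},\ x|_J=z\}.$$

Now consider the ordinary Laplacian form $\sum_{l\in P}w_l|\theta_\tau-\theta_\sigma|^2$, for real or complex $\theta$. Minimizing over the nonterminal coordinates gives its Schur complement, or *Kron reduction* [10]:
$$\|\theta\|_J^2=\sum_{\{j,k\}\subseteq J}c_{jk}|\theta_j-\theta_k|^2,\qquad c_{jk}\ge0.$$
A minimizer $\tilde\theta$, called the *harmonic extension*, can be chosen to depend linearly on $\theta$. We use two pseudometrics on $\mathbb T^J$:
$$d_J(y,z)=\|z\bar y\|_J,\qquad \Delta_J(y,z)=\min\{\|\theta\|_J:\theta\in\mathbb R^J,\ z=ye^{i\theta}\}.$$

Suppose that $|J|\le b$, where $b\ge2$. If the sorted entries of $\theta$ have a gap larger than $2\pi$, subtracting $2\pi$ from all entries above the gap does not increase $\|\theta\|_J$. So $\Delta_J$ can be computed by fixing one entry and trying at most $(2b+1)^b$ vectors.

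**Lemma 5.** *The following hold for all $y,z\in\mathbb T^J$.*

1. *$d_J(y,z)\le F_J(y)+F_J(z)$.*
2. *$\sqrt{E_P(xe^{i\tilde\theta})}\le\sqrt{E_P(x)}+\|\theta\|_J$ for $x\in\mathbb T^{V_P}$ and $\theta\in\mathbb R^J$. In particular, $F_J$ is $1$-Lipschitz for $\Delta_J$.*
3. *$\Delta_J(y,z)\le b^2d_J(y,z)$.*
4. *For $r>0$ and $0<\kappa\le1$, the $d_J$-ball of radius $r$ about $y$ is covered by at most $(6b^2/\kappa)^b$ explicit $\Delta_J$-balls of radius $\kappa r$.*
5. *Let $r=d_J(y,z)>0$ and $0<\kappa\le1/(2b)$. If no $\sqrt{c_{jk}}$ lies in $[\kappa r,r/\kappa]$, then $\Delta_J(y,z)\le(1+7b\kappa)r$.*

*Proof.* Put $u=z\bar y$.

1) Extend $y$ and $z$ optimally to $V_P$. On each link,
$$|u_\tau-u_\sigma|=|z_\tau\bar z_\sigma-y_\tau\bar y_\sigma|\le|z_\tau-g_lz_\sigma|+|y_\tau-g_ly_\sigma|.$$
Apply Minkowski's inequality and the definition of $\|\cdot\|_J$.

2) Multiplication by $e^{i\tilde\theta}$ changes $|x_\tau-g_lx_\sigma|$ by at most $|\tilde\theta_\tau-\tilde\theta_\sigma|$. Apply Minkowski's inequality again.

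3) Let $\mathcal F$ be a maximum-weight spanning forest of the pairs with $c_{jk}>0$. Each such pair is joined in $\mathcal F$ by fewer than $b$ edges, all of weight at least $c_{jk}$. Hence
$$\|\theta\|_J^2\le\frac{b^3}2\sum_{\{j,k\}\in\mathcal F}c_{jk}|\theta_j-\theta_k|^2. \tag{3}$$
Choose $\theta$ with $e^{i\theta}=u$ and with $|\theta_j-\theta_k|\le\frac\pi2|u_j-u_k|$ on $\mathcal F$. The claim follows because $\pi^2b^3/8\le b^4$.

4) For $z$ in the ball, the forest differences just chosen are at most $\pi r/(2\sqrt{c_{jk}})$ in absolute value. Round each to the nearest multiple of $\kappa r/(b^2\sqrt{c_{jk}})$. There are at most $6b^2/\kappa$ outcomes per edge. By (3), the error has seminorm at most $\kappa r$. Adding a constant on a component of $\mathcal F$ does not affect the seminorm, so one center per combination of outcomes suffices.

5) Call a pair *heavy* if $\sqrt{c_{jk}}>r/\kappa$. A heavy pair has $|u_j-u_k|<\kappa$. On each component of the heavy pairs, we can therefore choose arguments $\theta_j$ of $u_j$ within $\pi/4$ of one number in $[-\pi,\pi]$. Heavy pairs then satisfy $|\theta_j-\theta_k|\le(1+\kappa)|u_j-u_k|$. All other pairs have $c_{jk}<\kappa^2r^2$ and $|\theta_j-\theta_k|<8$. Thus $\|\theta\|_J\le(1+\kappa)r+6b\kappa r$. ∎

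### B. Merging Two Pieces

**Definition 6.** An *$\alpha$-summary* of $(P,J)$ is a function $H$ on $\mathbb T^J$, given together with one of its minimizers, such that $F_J\le H\le\alpha F_J$ and $H$ is $1$-Lipschitz for $\Delta_J$.

Let $(P_1,J_1)$ and $(P_2,J_2)$ have no common links, and suppose their common nodes lie in $J_1\cap J_2$. Let $P$ be their union, let $I=J_1\cup J_2$ have size at most $b$, and let $J\subseteq I$. Given $\alpha$-summaries $H_1$ and $H_2$, put
$$G=\sqrt{H_1^2+H_2^2}\quad\text{on }\mathbb T^I.$$
Restrictions of vectors to smaller terminal sets are left implicit.

**Lemma 7.** *For $0<\delta\le1$, one can construct a set $Z\subseteq\mathbb T^I$ of size $(b/\delta)^{O(b)}$ such that*
$$H(z)=\min_{y\in Z}\,[G(y)+\Delta_J(y,z)] \tag{4}$$
*is a $(1+\delta)\alpha$-summary of $(P,J)$. Given the Kron reductions of the two pieces, this takes $(b/\delta)^{O(b)}$ operations and evaluations of $G$.*

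*Proof.* The pieces meet only in terminals, so $F_I^2$ and $\|\cdot\|_I^2$ are the sums of the corresponding quantities for $P_1$ and $P_2$. Hence $F_I\le G\le\alpha F_I$, and $G$ is $1$-Lipschitz for $\Delta_I$.

For any nonempty finite $Z$, the function (4) is $1$-Lipschitz, and it is at least $F_J$ by Lemma 5(2). It is minimized at the point of $Z$ with least $G$. Since $\Delta_J\le\Delta_I$, it remains to construct $Z$ so that every $z\in\mathbb T^I$ has some $y\in Z$ with
$$G(y)+\Delta_I(y,z)\le(1+\delta)G(z). \tag{5}$$

*A center.* Let $y^1,y^2$ be the given minimizers, and let $d_1,d_2$ denote the pseudometric $d$ on the two pieces. The function
$$\tilde E(z)=d_1(y^1,z)^2+d_2(y^2,z)^2$$
has the form (1), with at most $b$ nodes and $b^2$ links. Lemma 3 gives a point $o$ with $\tilde E(o)\le b^3\tilde E(z)$ for all $z$.

For $s=1,2$, Lemma 5(1) gives $d_s(y^s,z)\le2H_s(z)$, so $\tilde E(z)\le4G(z)^2$. Lemma 5(3) gives $H_s(o)\le H_s(y^s)+b^2d_s(y^s,o)$. Therefore every $z$ satisfies
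$$G(o)\le(1+2b^{7/2})G(z)\le3b^4G(z),\qquad d_I(o,z)\le G(o)+G(z)\le4b^4G(z). \tag{6}$$

*The set $Z$.* Put $\kappa=\delta/(6b^6)$. The *critical scales* are the positive numbers among $G(o)$ and the values $\sqrt{c_{jk}}$ for $(P,I)$. For each critical scale $t$ and each integer $0\le h\le\lceil2\log_2(1/\kappa)\rceil$, apply Lemma 5(4) to the ball of radius $2^h\kappa t$ about $o$. Let $Z$ consist of $o$ and all the resulting centers. Its size is as claimed.

*Verification of (5).* Fix $z$ and let $r=d_I(o,z)$. There are three cases.

- Suppose $r\in[\kappa t,t/\kappa]$ for a critical scale $t$. Some $y\in Z$ has $\Delta_I(y,z)\le2\kappa r$. By the Lipschitz property and (6), the left side of (5) is at most $G(z)+4\kappa r\le(1+16b^4\kappa)G(z)$.
- Suppose $r\le\kappa G(o)$, and take $y=o$. By Lemma 5(3) and (6), the left side is at most $G(z)+2b^2r\le(1+6b^6\kappa)G(z)$.
- Otherwise $G(o)<\kappa r$ and Lemma 5(5) applies. With $y=o$, the left side is at most $(1+8b\kappa)r$. Also, $G(z)\ge r-G(o)\ge(1-\kappa)r$.

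The choice of $\kappa$ gives (5) in each case. ∎

### C. Overall Algorithm

Errors multiply along a chain of merges. We therefore merge in rounds, as in Frederickson's topology trees [11], and use greater accuracy in the later rounds, when few pieces remain.

Assign each link to a bag containing its ends. By duplicating bags, arrange that the tree has maximum degree three and that each bag owns at most one link. The tree then has $O(n+m)$ bags, and we may assume it has at least two.

A *cluster* is a connected set of bags. Its piece consists of the nodes in these bags and the links they own. Its terminals are the nodes in those of its bags that have a neighbor outside the cluster. The algorithm is as follows.

1. Make each bag a cluster. All its nodes are terminals and it has at most one link, so $F_J$ is an explicit $1$-summary.
2. In round $k=1,2,\dots$, consider the tree of clusters. Choose a maximal matching among the edges whose ends do not both have degree three. Merge each matched pair by Lemma 7, with $\delta=\varepsilon/(5k^2)$.
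3. When one cluster remains, recover the offsets by traversing the merges in reverse, as described in the proof below.

**Theorem 8.** *For $0<\varepsilon\le1$, this deterministic algorithm uses $(\omega/\varepsilon)^{O(\omega)}(n+m)$ time and memory. It returns $\hat z\in\mathbb T^n$ with*
$$Q(\hat z)\le(1+\varepsilon)Q^\star,\qquad \hat z^HW\hat z\ge(1-\varepsilon)\max_{z\in\mathbb T^n}z^HWz .$$

*Proof.* Merging keeps the maximum degree at most three. Each cluster thus has at most $3\omega$ terminals, and Definition 4 shows that Lemma 7 applies with $b=6\omega$. The Kron reduction of a merged piece is obtained from those of its parts in $O(b^3)$ time.

*Complexity.* A tree with $N\ge2$ vertices and maximum degree three has at most $N/2-1$ vertices of degree three. So at least $N/2$ edges are eligible in Step 2. Each meets at most three other edges, so the matching has at least $N/8$ edges. A merge in round $k$, including its evaluations of earlier summaries, costs $(bk/\varepsilon)^{O(b)}$. The total is
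$$O(n+m)\sum_{k\ge1}(7/8)^{k-1}(bk/\varepsilon)^{O(b)}=(\omega/\varepsilon)^{O(\omega)}(n+m).$$

*Accuracy.* The last cluster has no terminals. Its summary is a number $H$ with
$$H^2\le E^\star\prod_{k\ge1}\Big(1+\frac{\varepsilon}{5k^2}\Big)^2\le e^{\pi^2\varepsilon/15}E^\star\le(1+\varepsilon)E^\star .$$

*Recovery.* For each cluster and each $z\in\mathbb T^J$, we define an extension $X_P(z)$ of energy at most $H(z)^2$. For a single bag, take $z$ itself. For a merged cluster, let $y$ attain the minimum in (4), and let $\theta$ attain $\Delta_J(y,z)$. The assignments $X_{P_1}(y)$ and $X_{P_2}(y)$ agree on common nodes, and together they have energy at most $G(y)^2$. Multiply their union by $e^{i\tilde\theta}$. The result extends $z$, and Lemma 5(2) gives the energy bound.

To evaluate this recursion in linear time, postpone the multiplications. Each cluster receives a pending real vector on $J$ from its parent. It adds its own $\theta$, extends the sum harmonically to $I$, and passes the restrictions to its two parts. Single bags perform the multiplication. The result is unchanged, because harmonic extension is linear and can be performed in stages.

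We obtain $E(\hat z)\le(1+\varepsilon)E^\star$, which gives the bound on $Q$. Independent uniform phases show that $E^\star\le2\sum_lw_l\le\max z^HWz$. The second bound now follows from (2). ∎

## IV. Efficient Rounding for Sparse Networks

The rounding in [1] projects $v_j$ to a complex Gaussian number $s_j$ and outputs $\operatorname{ph}(s_j)$. This map magnifies errors near zero. No continuous modification near zero can remove the singularity, because the phase winds once around it.

However, the phases only have to be consistent within each bag. We move the singularity to the end of a random path, chosen bag by bag so that no bag sees its end. Hiding a singularity at the end of a path is an idea of Hirsch, Papadimitriou and Vavasis [12], and our drawing of the path is modeled on that of Chen and Deng [13]. Maintaining it locally is a randomized form of the pigeonhole strategy in pebble games; see [14].

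### A. Local Successor Tables

Put $k=2\omega+1$ and $K=6k$. Call the integers $0,\dots,K-1$ *symbols*. Let $A$ be a set of symbols containing $0$. A *table* for $A$ is a set of directed arcs between distinct symbols such that:

- every arc has an end in $A$;
- every symbol has at most one incoming and at most one outgoing arc;
- $0$ has an outgoing arc and no incoming arc;
- every other symbol of $A$ has both arcs or neither.

A symbol is *active* if it meets an arc.

**Lemma 9.** *Suppose each bag $t$ is given a set $A_t\ni0$ of at most $k$ symbols. In $O(\omega^2)$ time per bag, one can sample tables $M_t$ for $A_t$ such that:*

1. *for adjacent bags $t,t'$, each symbol of $A_t\cap A_{t'}$ meets the same arcs in $M_t$ and $M_{t'}$;*
2. *each nonzero symbol of $A_t$ is active in $M_t$ with probability at most $4/K$.*

*Proof.* Root the tree. Begin above the root with $A=\{0\}$ and an arc from $0$ to a uniform nonzero symbol. To descend to a bag $t$, change $A$ into $A_t$ one symbol at a time, with deletions first.

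After a deletion, discard the arcs that have no end in $A$. After inserting a symbol that meets exactly one arc, supply its missing arc. Choose the other end uniformly among the inactive symbols outside $A$, of which there are at least $K-3k=K/2$. Other insertions change no arcs. These operations preserve the table conditions and give the first claim.

Fix a path from the root. Along it, the sequence of sets $A$ is deterministic. We show by induction that, at every moment, each $a\notin A$ is active with probability at most $4/K$.

Such a symbol is active only if an arc joins it to some $a'\in A$. For $a'=0$, this has probability at most $2/K$. Let $a'\ne0$. Just before the arc was created, neither end was in $A$, and at least one end has been in $A$ ever since. These conditions identify a single insertion step, independent of the random choices. At that step, the inserted symbol had to be active already, and it had to choose the other end. By induction, this has probability at most $(4/K)(2/K)$. The total is at most
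$$2/K+8k/K^2\le4/K.$$

Finally, a nonzero symbol of $A$ is active exactly when it was active just before its latest insertion. ∎

### B. Removing the Singularity

**Lemma 10.** *Given $p_1,\dots,p_n\in\mathbb C$, one can sample $\phi\in\mathbb T^n$ in $O(\omega^2n)$ time so that $\phi_j=\operatorname{ph}(p_j)$ whenever $|p_j|\ge3$, and*
$$\mathbb E|\phi_j-\phi_{j'}|^2\le O(\omega)\,|p_j-p_{j'}|^2$$
*whenever $j$ and $j'$ share a bag.*

*Proof.* We work on the cylinder $\mathbb R\times(\mathbb R/K\mathbb Z)$, with coordinates $(x,y)$ and its integer grid.

*From a table to a flow.* Let $M$ be a table for $A$. For each arc $a\to b$ with $a\ne0$, send one unit of flow horizontally from $(a,a)$ to $(b,a)$, and then vertically to $(b,b)$, staying within $0\le y\le K-1$. For the arc leaving $0$, start at $(+\infty,0)$ instead.

Row $a$ carries only the arc leaving $a$, and column $b$ carries only the arc entering $b$. Flow is conserved at every grid point, except possibly at the points $(a,a)$ with $a\notin A$.

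*From a flow to a phase.* Take the unit square centered at a grid point where flow is conserved. Label its four corners by integers that increase by one whenever a unit of flow is crossed from its left to its right. Conservation makes this possible, uniquely up to a common integer. Interpolate the labels bilinearly and apply $s\mapsto e^{2\pi is}$.

On a side shared by two such squares, the interpolants differ by an integer. We thus obtain a continuous map $\Psi_M$ into $\mathbb T$, defined on all squares in the rows of $A$, with gradient $O(1)$.

For $x\ge K$, this map equals $e^{2\pi ih(y)}$, where $h(y)=\min\{1,y+\frac12\}$ for $-\frac12\le y\le K-\frac12$. Let $\chi(x)$ be $0$ for $x\le K$, be $1$ for $x\ge2K$, and be linear in between. On $x\ge K$, redefine
$$\Psi_M(x,y)=\exp\big(2\pi i\,[(1-\chi(x))h(y)+\chi(x)y/K]\big).$$
The bracket increases by one around the cylinder. So $\Psi_M$ remains well defined and continuous, with gradient $O(1)$. On a square that carries no flow,
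$$\Psi_M(x,y)=\exp\big(2\pi i\,\chi(x)(y/K-1)\big),\qquad0<y<K. \tag{7}$$
The right side is $O(1/K)$-Lipschitz on the cylinder cut along $y=0$.

*The assignment.* Draw $Y$ uniformly from $[0,K)$, and put
$$x_j=K(|p_j|-1),\qquad y_j=\frac K{2\pi}\arg p_j+Y,$$
with $\arg 0=0$. Let $(b_j,a_j)$ be the nearest grid point. The symbols of node $j$ are $a_j$ and, if $1\le b_j\le K-1$, also $b_j$. Let $A_t$ consist of $0$ and the symbols of the nodes in bag $t$. Sample tables by Lemma 9, and set
$$\phi_j=e^{-2\pi iY/K}\,\Psi_{M_t}(x_j,y_j)$$
for any bag $t$ containing $j$.

This value depends only on the arcs meeting the symbols of $j$. By Lemma 9(1) and Definition 4, it does not depend on the choice of $t$. If $|p_j|\ge3$, then $x_j\ge2K$ and $\phi_j=\operatorname{ph}(p_j)$.

*The estimate.* Let $j,j'$ lie in bag $t$. If $|p_j|,|p_{j'}|\le1$, then $\phi_j=\phi_{j'}$. Otherwise, the distance $\ell$ between their points on the cylinder is $O(K|p_j-p_{j'}|)$, and it does not depend on $Y$.

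Let $\mathcal B$ be the event that a symbol of $j$ or $j'$ is active in $M_t$, or that the shorter interval from $y_j$ to $y_{j'}$ contains $0$. Each of $a_j,a_{j'}$ equals $0$ with probability $1/K$. Applying Lemma 9(2) conditionally on $Y$ therefore gives
$$\Pr(\mathcal B)=O((1+\ell)/K).$$

Outside $\mathcal B$, formula (7) gives $|\phi_j-\phi_{j'}|=O(\ell/K)$. In every case the difference is $O(\min\{1,\ell\})$. Indeed, for $\ell<1$, the segment between the two points stays in the squares of rows $a_j,a_{j'}\in A_t$, where $\Psi_{M_t}$ has bounded gradient. Hence
$$\mathbb E|\phi_j-\phi_{j'}|^2=O\Big(\frac{\ell^2}{K^2}+\frac{(1+\ell)\min\{1,\ell^2\}}K\Big)=O\Big(\frac{\ell^2}K\Big).$$
Since $K=O(\omega)$, the claim follows. ∎

### C. Randomized Rounding

Given unit vectors $v_j$, draw independent vectors $r,r'$ whose entries are independent complex Gaussians of mean zero and variance one. Put
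$$s_j=r^Hv_j,\qquad t_j=(r')^Hv_j,\qquad p_j=s_j/t_j.$$
Apply Lemma 10 to the points $p_j$ and output
$$\hat z_j=\operatorname{ph}(t_j)\,\phi_j. \tag{8}$$
When $|p_j|\ge3$, this equals $\operatorname{ph}(s_j)$, as in [1].

**Theorem 11.** *There is an absolute constant $C$ such that the rounding (8) satisfies, on every link,*
$$\mathbb E|\hat z_\tau-g_l\hat z_\sigma|^2\le C\omega\,\|v_\tau-g_lv_\sigma\|^2.$$
*Consequently $Q_{\rm sdp}\le Q^\star\le C\omega\,Q_{\rm sdp}$.*

*Proof.* Put $X=(s_\tau,t_\tau)$, $X'=g_l(s_\sigma,t_\sigma)$ and $\eta=\|X-X'\|/\|X\|$. Then
$$\hat z_\tau-g_l\hat z_\sigma=\operatorname{ph}(X_2)\phi_\tau-\operatorname{ph}(X_2')\phi_\sigma .$$
We claim that, conditionally on $r,r'$, this has second moment $O(\omega\eta^2)$. The claim is trivial if $\eta\ge1/100$. Otherwise, scale both vectors so that $\|X\|=1$.

- If $|X_2|\le1/4$, then $|p_\tau|,|p_\sigma|\ge3$. The difference is $\operatorname{ph}(X_1)-\operatorname{ph}(X_1')=O(\eta)$.
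- If $|X_2|>1/4$, then $\operatorname{ph}(X_2)-\operatorname{ph}(X'_2)$ and $p_\tau-p_\sigma=X_1/X_2-X'_1/X'_2$ are both $O(\eta)$. Lemma 10 gives the claim.

Now write $g_lv_\sigma=\rho v_\tau+v^\perp$, with $v^\perp$ orthogonal to $v_\tau$. Then $X'=\rho X+\xi$, where $\xi$ is centered, is independent of $X$, and has $\mathbb E\|\xi\|^2=2\|v^\perp\|^2$. The variable $\|X\|^2$ has density $ue^{-u}$, so $\mathbb E\|X\|^{-2}=1$. Therefore
$$\mathbb E\eta^2=|1-\rho|^2+2\|v^\perp\|^2\le2\|v_\tau-g_lv_\sigma\|^2.$$
This proves the bound for each link. Sum it for optimal SDP vectors and use (2). ∎

### D. Overall Algorithm

Theorem 11 can be applied directly to the SDP solution computed in [1]. However, a solution within a constant factor of $E_{\rm sdp}$ is enough, and it can be found faster. We combine the multiplicative update method for packing SDPs [15] with the following result of Kyng et al. [16, Theorem 1.2 and Lemma 3.3].

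Let $L$ be a positive definite, Hermitian, diagonally dominant matrix with $O(N)$ nonzero entries. In $\tilde O(N)$ randomized time, one can construct a linear operator $S$ that is applicable in $\tilde O(N)$ time and satisfies $c_0L^{-1}\preceq S\preceq L^{-1}$. Here $c_0>0$ is absolute.

**Lemma 12.** *In $\tilde O(n+m)$ time, with probability at least $0.95$, one can find unit vectors of dimension $\tilde O(1)$ with $E(v)=O(E_{\rm sdp})$.*

*Proof.* Let $E_0$ be the energy of the solution in Lemma 3. If $E_0=0$, we are done. Otherwise put $N=n+m$ and $\mu=E_0/(mn^2)$. Write
$$E(z)+\mu\|z\|^2=\|Bz\|^2=z^HLz,$$
where $B$ is a sparse $N\times n$ matrix. The number $s=E_{\rm sdp}+\mu n$ satisfies $E_0/(mn)\le s\le2E_{\rm sdp}\le2E_0$.

Set $\Gamma=SB^H$. Then $c_0^2L^{-1}\preceq\Gamma\Gamma^H\preceq L^{-1}$ and $\|B\Gamma\|\le1$. For $y\in\mathbb R^n_{>0}$, let $M=\Gamma^H\operatorname{diag}(y)\Gamma$, with largest eigenvalue $\lambda$. Then $c_0^2\operatorname{diag}(y)\preceq\lambda L$. Evaluating this on optimal SDP vectors gives
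$$c_0^2\sum_jy_j\le\lambda s. \tag{9}$$

We may assume that we know a number $\beta\in[8s/c_0^2,16s/c_0^2]$, by trying $O(\log N)$ values and keeping the best valid output. Put $\Lambda=2(1+\ln N)$, start from $y_j=\mu$, and repeat the following two steps.

1. With $\Pi=e^M/\operatorname{tr}e^M$, find a matrix $R$ with $O(\log N)$ columns and $\|R\|_F=1$ such that row $j$ of $\Gamma R$ has squared norm $q_j\ge\frac12(\Gamma\Pi\Gamma^H)_{jj}$, for every $j$.
2. Multiply $y_j$ by $1+1/\Lambda$ whenever $q_j<1/\beta$.

While $\lambda\le\Lambda$, Step 1 takes $\tilde O(N)$ time. Apply the Taylor polynomial of $e^{M/2}$ of degree $O(\Lambda)$ to a Gaussian matrix, and normalize. The polynomial has relative error at most one percent on the spectrum of $M$. By chi-square concentration, the Gaussian matrix preserves the relevant norms within one percent, up to a common factor, with high probability.

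We claim that $\lambda\le\Lambda$ throughout. Initially $\lambda\le1$ and $\ln\operatorname{tr}e^M\le\Lambda/2$. If $\lambda\le\Lambda$, the next increment $M'$ satisfies $0\preceq M'\preceq I$, and hence $e^{M'}\preceq I+2M'$. By the Golden–Thompson inequality, $\ln\operatorname{tr}e^M$ grows by at most $2\operatorname{tr}(\Pi M')$. This is at most $4/\beta$ times the growth of $\sum_jy_j$. After the update, (9) gives
$$\lambda\le\ln\operatorname{tr}e^M\le\frac\Lambda2+\frac4\beta\sum_jy_j\le\frac\Lambda2+\frac\lambda2,$$
which proves the claim.

By (9), $y_j/\mu$ stays below $N^{O(1)}$. Each coordinate is therefore increased $O(\log^2N)$ times. Run for $T$ iterations, where $T$ is twice this bound. Concatenate the matrices $\Gamma R/\sqrt T$ into a matrix $U$. Its rows have squared norm at least $1/(2\beta)$, and $\|BU\|_F\le1$. For nonzero vectors,
$$\Big\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\Big\|^2\le\frac{\|u-u'\|^2}{\|u\|\,\|u'\|}.$$
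So the normalized rows of $U$ have energy at most $2\beta=O(E_{\rm sdp})$. ∎

**Corollary 13.** *In $O(\omega^2n)+\tilde O(n+m)$ time, one can compute offsets that satisfy $Q(\hat z)\le O(\omega)\,Q_{\rm sdp}\le O(\omega)\,Q^\star$ with probability at least $0.9$.*

*Proof.* Round the vectors of Lemma 12 by (8). Apply Theorem 11 and Markov's inequality. ∎

## V. Worst-Case Networks

We now show that the factor in Theorem 11 must grow polynomially with $\omega$. The networks resemble Merenkov's slit carpet [17]: the slits keep the treewidth small, while heavy links along them trap a singularity.

We use the vortex bound of Bethuel, Brezis and Hélein [18, Ch. V]. Let $\mathbb D$ be the disk $|x|<2$, and let $U\in H^1(\mathbb D;\mathbb C)$ equal $\operatorname{ph}(x)$ on its boundary. Then, for $0<h<1$,
$$\int_{\mathbb D}\Big(\frac12|\nabla U|^2+\frac{(1-|U|^2)^2}{4h^2}\Big)\ge\pi\ln\frac1h-O(1). \tag{10}$$

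**Theorem 14.** *There is $c>0$ such that, for every sufficiently large $\omega$, some traffic network has a tree decomposition with bags of size at most $\omega$ and satisfies*
$$Q^\star\ge c\sqrt\omega\;Q_{\rm sdp}>0.$$
*Its signalized intersections form a planar graph.*

*Proof.* Put $q=\lfloor\sqrt\omega/4\rfloor$ and $k=q^2$. By Remark 1, it suffices to construct an energy on a suitable graph with $E_{\rm sdp}=O(1)$ and $E^\star=\Omega(q)$.

*The graph.* Split $S_0=[-\frac12,\frac12]^2\subset\mathbb C$ recursively into four squares, through levels $0,\dots,q$. Each square $S$ receives a cycle $C_S$ of $4k$ nodes, equally spaced on its boundary and including its corners.

When $S$ is split, its four children share nodes with $C_S$ and with one another wherever positions coincide. All their other nodes are new. Nodes created in different splits remain distinct, even if they have the same position.

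The graph is planar, since each cycle can be drawn around its descendants. For each square that is split, form a bag from the cycles of its four children and the dummy source. These bags give a tree decomposition, and their size is at most $16k\le\omega$.

Edges on levels $1,\dots,q-1$ have weight $q$, and edges on level $q$ have weight $k$. All of them have $g_l=1$. An edge on level $0$, from position $x$ to position $x'$, has weight $k^2$ and phase $g_l=\operatorname{ph}(x/x')$.

*The relaxation.* Give a node at position $x$ the unit vector in the direction of $(x,\operatorname{dist}(x,\partial S_0))\in\mathbb C^2$. This map is $O(1)$-Lipschitz, and level $0$ costs nothing. The squared edge lengths on each other level sum to $4/k$. Hence
$$E_{\rm sdp}=O\big((q-1)q/k+1\big)=O(1).$$

*The optimum.* Let $z$ have energy $E<q$, and let $E_j$ be the contribution of level $j$. We construct a map to which (10) applies.

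Every edge on a positive level has $|z_\tau-z_\sigma|<1$, so the angle between its end values is less than $\pi/3$. On level $0$ the angle is less than $2\pi/3$, because each edge spans two edges of level $1$. Let $u_S:\partial S\to\mathbb T$ interpolate $z$ along $C_S$ by shortest arcs at constant speed. Working upward from level $q$, we extend each $u_S$ to a Lipschitz map $U_S$ on $S$ with $|U_S|\le1$.

Let $S$ be on level $q$, with side $h=2^{-q}$, and let $e_S$ be the energy of $C_S$. Then $h\int_{\partial S}|u_S'|^2=O(e_S)$, and $u_S$ stays within $O(\sqrt{e_S})$ of its value at one corner. Give the center of $S$ that value, and interpolate linearly along rays. This gives
$$\int_S\big(|\nabla U_S|^2+h^{-2}(1-|U_S|^2)^2\big)=O(e_S). \tag{11}$$

Next let $S$ be on level $j<q$. The maps of its children agree on their common sides, so they combine into one map on $S$. Each edge of $C_S$ spans two child edges, with signed angles $a,a'\in(-\pi/3,\pi/3)$. Its own angle is exactly $a+a'$. On this edge, $u_S$ therefore equals the combined map times $e^{i\eta}$, where $\eta$ is a tent function of absolute height $|a-a'|/2$ that vanishes at both ends.

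Erect a right isosceles triangle inside $S$ with this edge as hypotenuse. Extend $\eta$ linearly over the two halves of the triangle, so that it vanishes on the other two sides. Its Dirichlet integral is $O(a^2+a'^2)$. The triangles have disjoint interiors. Set $\eta=0$ elsewhere, and let $U_S$ be the combined map times $e^{i\eta}$.

The corrections on level $j$ have total Dirichlet integral $O(E_{j+1}/q)$, and they do not change the modulus. For $U=U_{S_0}$, estimate (11) and Cauchy–Schwarz give
$$\|\nabla U\|_{L^2}=O\Big(\sqrt{E_q}+\sum_{j=1}^q\sqrt{E_j/q}\Big)=O(\sqrt E),\qquad h^{-2}\int_{S_0}(1-|U|^2)^2=O(E).$$

It remains to extend $U$ to $\mathbb D$. On $C_{S_0}$, the squared increments of $z/\operatorname{ph}(x)$ sum to less than $q/k^2$. Their absolute values therefore sum to less than $2/\sqrt q$. After a global rotation of $z$, we can thus write $u_{S_0}=\operatorname{ph}(x)e^{i\psi}$, where $\psi$ is real and single-valued, $\max|\psi|=O(1)$, and $\int_{\partial S_0}|\psi'|^2=O(1)$.

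Let $\psi$ decay linearly along rays to zero on $\partial(2S_0)$, and let it vanish beyond. Put $U=\operatorname{ph}(x)e^{i\psi}$ outside $S_0$. This adds $O(1)$ to the integral in (10), and we conclude that
$$\pi q\ln2\le O(E+1).$$
Hence $E^\star=\Omega(q)$ for large $q$. ∎

## VI. Conclusion

On networks of bounded treewidth, the total squared queue length of the sinusoidal model can be minimized to any fixed relative accuracy in deterministic linear time. For bags of size $\omega$, the worst-case gap of the SDP relaxation for this objective lies between $\Omega(\sqrt\omega)$ and $O(\omega)$, independently of the number of intersections. Offsets that attain the upper bound can be computed in $O(\omega^2n)+\tilde O(n+m)$ time.
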